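# Last-iterate rates and a strong convergence criterion for the hybrid algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuang and Du proved weak convergence of two hybrid algorithms for the consistent split equality problem, with step sizes $\rho_n$ restricted by the operator norms and bounded away from zero. We study the same algorithms under their step-size test, for every tolerance $\delta\in(0,1)$. If a least-squares solution exists, then $\sum\rho_n=\infty$ suffices for weak convergence. If the step sizes are also bounded, we obtain rates for the last iterate. In particular, for step sizes between two positive constants, $Ax_n-By_n$ converges at the rate $o(n^{-1/2})$, and the quantity in the stopping test is $o(1/n)$. Both orders are sharp, and for consistent problems we find the exact leading constant of the residual. Finally, for nonzero $A$ and $B$ and bounded nonsummable step sizes, the algorithms converge in norm for all consistent constraint sets if and only if $(x,y)\mapsto Ax-By$ has closed range and finite-dimensional kernel.

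**MSC:** 47J25; 65K10; 90C25

**Keywords:** split equality problem; projection and contraction method; last-iterate rate; strong convergence; linear inverse problem

## 1 Introduction

All spaces in this paper are real Hilbert spaces. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi [2] introduced the split equality problem

$$\text{(SEP)}\quad \text{Find } \bar x\in C \text{ and } \bar y\in Q \text{ with } A\bar x=B\bar y.$$

Its solution set is denoted by $\Omega$. Two basic methods for it have the form

$$\begin{cases}x_{n+1}=P_C[x_n-\rho_nA^*(Ax_n-By_n)],\\ y_{n+1}=P_Q[y_n+\rho_nB^*(A\hat x_n-By_n)].\end{cases}$$

The choice $\hat x_n=x_n$ gives the projected Landweber algorithm (PLA) [3], and $\hat x_n=x_{n+1}$ gives the alternating CQ-algorithm [2].

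Chuang and Du [1] added a correction step to each method and required $\rho_n$ to pass a test with a tolerance $\delta\in(0,1)$. Their Theorem 2.1 gives weak convergence of the hybrid projected Landweber algorithm when $\Omega\ne\emptyset$ and

$$\rho_n<\frac{2}{\|A\|^2+\|B\|^2},\qquad \liminf_{n\to\infty}\rho_n\big(2-\rho_n(\|A\|^2+\|B\|^2)\big)>0 .$$

Their Theorem 2.2 is the analogue for the hybrid alternating CQ-algorithm.

The correction is a projection and contraction step in the sense of He [4] and Solodov and Svaiter [5]. For such methods, weak convergence with step sizes bounded away from zero is well understood, and Dong and Jiang [6] proved it for related algorithms for (SEP) with a line search. The standard complexity bounds concern averages of the iterates, or give the order $n^{-1/2}$ for the stopping quantity at the best of the first $n$ iterates [7, 8]. Norm convergence for (SEP) has been obtained by modifying the iteration; see, for example, [9]. For unmodified gradient projection methods it can fail, as Hundal's example [10] shows; see also Xu [11] and, for FISTA, Bauschke and Tung [12]. Hundal's example corresponds to an operator of rank one, and does not decide the question for other operators.

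In this paper we leave both algorithms of [1] unchanged and prove the following for every $\delta\in(0,1)$.

1. If a least-squares solution exists, then $\sum\rho_n=\infty$ suffices for weak convergence to one. For consistent problems this condition is also necessary, unless an iterate is already a solution (Theorem 2.1).
2. If, in addition, the step sizes are bounded, then rates hold for the last iterate (Theorem 2.2). Under the hypotheses of [1], the residual is $o(n^{-1/2})$ and the stopping quantity is $o(1/n)$. Section 4 shows that these rates are sharp.
3. For nonzero $A,B$ and bounded nonsummable step sizes, we determine exactly the pairs $(A,B)$ for which norm convergence holds for all consistent $C,Q$ (Theorem 2.3).

To our knowledge, these three theorems are new. The rates describe these particular algorithms; accelerated methods such as FISTA [13] reduce the residual faster.

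Our proofs compare the iterates with a gradient flow. For the proximal point and implicit Euler methods this idea appears in [14, 15], and for forward–backward iterations with small steps in [16]. We use a Moreau envelope as a Lyapunov function, as has been done for stochastic methods [17, 18]. The curve in our counterexample comes from Hundal [10]. The new ingredients are a comparison inequality for the correction step (Lemma 2.4), a multiscale estimate (Lemma 2.5), and a construction of constraint sets adapted to the given operators (Proposition 2.1).

## 2 Main results

Put
$$H=H_1\times H_2,\qquad S=C\times Q,\qquad G(x,y)=Ax-By,\qquad f(w)=\tfrac12\|Gw\|^2 .$$
Let $f_*=\inf_Sf$, and let $\Gamma$ be the set of minimizers of $f$ on $S$. Its elements are the *least-squares solutions*. Let $b$ be the element of least norm in $\overline{G(S)}$. Then $f_*=\frac12\|b\|^2$ and $\Gamma=\{z\in S:Gz=b\}$. Since $\langle Gz-b,b\rangle\ge0$ for $z\in S$,
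$$\|Gz-b\|^2\le2(f(z)-f_*),\qquad z\in S. \tag{2.1}$$
If $\Omega\neq\emptyset$, then $b=0$ and $\Gamma=\Omega$.

We write $\iota_S$ and $N_S$ for the indicator function and normal cone of $S$, and put $F=f+\iota_S$. We need two known lemmas.

**Lemma 2.1** [19] *Let $\varphi:H\to\mathbb R$ be continuous and convex, let $\Phi=\varphi+\iota_S$, and let $\tau>0$.*

(i) *$\partial\Phi=\partial\varphi+N_S$ is monotone and has domain $S$.*

(ii) *The function $\Phi+\|w-\cdot\|^2/(2\tau)$ has a unique minimizer $Jw$, characterized by $(w-Jw)/\tau\in\partial\Phi(Jw)$. The map $J$ is nonexpansive.*

(iii) *(Opial) Let $Z\ne\emptyset$. If $\|w_n-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $\{w_n\}$ lie in $Z$, then $w_n$ converges weakly to a point of $Z$.*

**Lemma 2.2** [20, Chapter III] *Let $\Phi$ be as above and $\sigma(z)=\min\{\|\xi\|:\xi\in\partial\Phi(z)\}$. For each $a\in S$ there is a Lipschitz curve $\zeta:[0,\infty)\to S$ with $\zeta(0)=a$ and $-\zeta'\in\partial\Phi(\zeta)$ a.e. It is the unique such curve on every interval $[0,t]$. The function $\sigma\circ\zeta$ is nonincreasing, and*
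$$\|\zeta'\|=\sigma(\zeta),\qquad(\Phi\circ\zeta)'=-\|\zeta'\|^2\quad\text{a.e.}$$
*The maps $T(t):a\mapsto\zeta(t)$ form a semigroup of nonexpansive maps.*

Unless otherwise stated, $J$, $\sigma$ and $T$ refer to $\Phi=F$. Let $a,z\in S$, $h\geq0$ and $a'=T(h)a$. Integrating $\frac12\frac{d}{dt}\|\zeta-z\|^2\le f(z)-f(\zeta)$ gives
$$\|a'-z\|^2+2h(f(a')-f(z))\le\|a-z\|^2. \tag{2.2}$$
Lemma 2.2 and the Cauchy–Schwarz inequality also give
$$\|a-a'\|^2\le h(f(a)-f(a')),\qquad h\sigma(a')^2\le f(a)-f(a'),\qquad\|a-a'\|\le h\sigma(a). \tag{2.3}$$

### 2.1 The hybrid algorithms

We state the two algorithms of [1] together. Fix $\delta\in(0,1)$ and $w_1\in H$.

**Algorithms 2.1 and 2.2** Let $w_n=(x_n,y_n)$ be given.

Step 1. Compute $p_n=(u_n,v_n)$ from
$$\begin{cases}u_n=P_C[x_n-\rho_nA^*(Ax_n-By_n)],\\ v_n=P_Q[y_n+\rho_nB^*(A\hat x_n-By_n)],\end{cases}$$
where $\hat x_n=x_n$ in Algorithm 2.1 and $\hat x_n=u_n$ in Algorithm 2.2. With
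$$g_n=\big(A^*(Ax_n-By_n),\,-B^*(A\hat x_n-By_n)\big),\qquad r_n=w_n-p_n,$$
the step size $\rho_n>0$ must satisfy
$$\rho_n^2\|G^*Gp_n-g_n\|^2\le\delta\|r_n\|^2. \tag{2.4}$$

Step 2. If $r_n=0$, stop.

Step 3. Put
$$D_n=r_n+\rho_n(G^*Gp_n-g_n),\qquad\alpha_n=\frac{\langle r_n,D_n\rangle}{\|D_n\|^2},\qquad w_{n+1}=P_S(w_n-\alpha_nD_n).$$

If $r_n=0$, then $D_n=0$ and $w_n\in\Gamma$. In that case we continue with $\alpha_n=1$ and $w_{n+1}=w_n$. A *run* is any sequence $\{w_n\}$ obtained in this way from either algorithm. We put
$$\lambda_n=\alpha_n\rho_n,\qquad t_n=\sum_{k<n}\lambda_k .$$

**Remark 2.1** Condition (2.4) is condition (2.1), respectively (2.34), of [1]. The vector $G^*Gp_n-g_n$ equals $-G^*Gr_n$ in Algorithm 2.1 and $(-A^*Gr_n,B^*B(v_n-y_n))$ in Algorithm 2.2. Hence (2.4) holds if $\rho_n\|G\|^2\le\sqrt\delta$, respectively $\rho_n\|G\|^2\le\sqrt{\delta/2}$.

The next lemma is the usual projection and contraction estimate, written with function values.

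**Lemma 2.3** *In every run, $\frac12\le\alpha_n\le(1-\sqrt\delta)^{-1}$, $\|\alpha_nD_n\|\le\|r_n\|$, and $D_n/\rho_n\in\partial F(p_n)$. For all $z\in S$,*
$$\|w_{n+1}-z\|^2+2\lambda_n(f(p_n)-f(z))\le\|w_n-z\|^2-(1-\delta)\|r_n\|^2. \tag{2.5}$$
*In particular, $\|w_{n+1}-p_n\|^2\le\delta\|r_n\|^2$.*

*Proof* We may assume $r_n\ne0$. By (2.4), $\|D_n-r_n\|\le\sqrt\delta\|r_n\|$. Hence $\|D_n\|\ge(1-\sqrt\delta)\|r_n\|$ and $2\langle r_n,D_n\rangle\ge\|D_n\|^2$, which give the bounds on $\alpha_n$. Since $\alpha_nD_n$ is the projection of $r_n$ onto $\mathbb RD_n$,
$$\|r_n\|^2\ge\|\alpha_nD_n\|^2=\|r_n\|^2-\|r_n-\alpha_nD_n\|^2\ge(1-\delta)\|r_n\|^2.$$
As $p_n=P_S(w_n-\rho_ng_n)$, we have $D_n-\rho_nG^*Gp_n=w_n-\rho_ng_n-p_n\in N_S(p_n)$. Thus $D_n/\rho_n\in\partial F(p_n)$. Finally,
$$\|w_{n+1}-z\|^2\le\|w_n-\alpha_nD_n-z\|^2=\|w_n-z\|^2-\|\alpha_nD_n\|^2-2\alpha_n\langle D_n,p_n-z\rangle,$$
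and the subgradient inequality gives (2.5). The last assertion is the case $z=p_n$. □

### 2.2 Weak convergence

For $\tau>0$, define
$$q_n=Jw_n,\qquad E_n=\min_{z\in S}\Big\{f(z)+\frac{\|w_n-z\|^2}{2\tau}\Big\}=f(q_n)+\frac{\|w_n-q_n\|^2}{2\tau}.$$
Taking $z=p_n$ in the definition of $E_{n+1}$ gives
$$E_{n+1}\le f(p_n)+\frac{\delta\|r_n\|^2}{2\tau}. \tag{2.6}$$
From $\|Gw_n-b\|\le\|Gq_n-b\|+\|G\|\|w_n-q_n\|$, (2.1), and the Cauchy–Schwarz inequality,
$$\|Gw_n-b\|^2\le2(1+\tau\|G\|^2)(E_n-f_*). \tag{2.7}$$

**Lemma 2.4** (i) *If $\lambda_n\le(1-\delta)\tau$, $a\in S$, and $a'=T(\lambda_n)a$, then*
$$f(a')+\frac{\|w_{n+1}-a'\|^2}{2\tau}\le f(a)+\frac{\|w_n-a\|^2}{2\tau}.$$
*In particular, $E_{n+1}\le E_n$.*

(ii) *If $\lambda_n\le(1-\delta)\tau$ for all $n$, then for $m\le n$ and $z\in S$,*
$$\|w_n-T(t_n-t_m)q_m\|^2\le2\tau\big(E_m-f(T(t_n-t_m)q_m)\big), \tag{2.8}$$
$$\|w_n-z\|^2+2(t_n-t_m)(E_n-f(z))\le\|w_m-z\|^2. \tag{2.9}$$

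*Proof* (i) By (2.2) with $z=p_n$ and Lemma 2.3,
$$\begin{aligned}\|w_{n+1}-a'\|^2-\|w_{n+1}-a\|^2&=\|p_n-a'\|^2-\|p_n-a\|^2+2\langle w_{n+1}-p_n,a-a'\rangle\\&\le2\lambda_n(f(p_n)-f(a'))+2\sqrt\delta\|r_n\|\|a-a'\|.\end{aligned}$$
Add (2.5) with $z=a$, and use
$$2\sqrt\delta\|r_n\|\|a-a'\|\le(1-\delta)\|r_n\|^2+\frac{\delta}{1-\delta}\|a-a'\|^2 .$$
The terms $f(p_n)$ cancel, and (2.3) gives
$$\|w_{n+1}-a'\|^2\le\|w_n-a\|^2+\frac{2-\delta}{1-\delta}\lambda_n(f(a)-f(a')).$$
Since $f(a)\ge f(a')$ and the coefficient is at most $2\tau$, the inequality follows. Taking $a=q_n$ gives $E_{n+1}\le E_n$.

(ii) Iterating (i) from $a=q_m$ gives (2.8). Since $\lambda_j\delta/\tau\le1-\delta$, (2.5) and (2.6) yield
$$\|w_{j+1}-z\|^2+2\lambda_j(E_{j+1}-f(z))\le\|w_j-z\|^2.$$
Sum over $m\le j<n$ and use $E_{j+1}\ge E_n$. □

Whenever $\rho_n\le\bar\rho$ for all $n$, we take
$$\tau=\frac{\bar\rho}{(1-\delta)(1-\sqrt\delta)}, \tag{2.10}$$
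so that Lemma 2.4(ii) applies.

**Theorem 2.1** *Let $\{w_n\}$ be a run.*

(i) *If $\Gamma\ne\emptyset$ and $\sum\rho_n=\infty$, then $Ax_n-By_n\to b$, and $w_n$ converges weakly to a point of $\Gamma$.*

(ii) *If $\Gamma=\emptyset$, $\sum\rho_n=\infty$, and $\sup\rho_n<\infty$, then $Ax_n-By_n\to b$ and $\|w_n\|\to\infty$.*

(iii) *If $\Omega\ne\emptyset$, $\sum\rho_n<\infty$, and no $w_n$ lies in $\Omega$, then $w_n$ converges in norm to a point outside $\Omega$.*

*Proof* (i) Take $\tau=1/(1-\delta)$ and $z\in\Gamma$. By (2.5), the numbers $\varepsilon_n=\|w_n-z\|^2-\|w_{n+1}-z\|^2$ are nonnegative, hence summable. By (2.5) and (2.6),
$$2\min\{\lambda_n,1\}(E_{n+1}-f_*)\le\varepsilon_n.$$
Since $\sum\min\{\lambda_n,1\}=\infty$, we get $\liminf E_n=f_*$. Using Lemma 2.4(i) when $\lambda_n\le1$, and the last display otherwise,
$$E_{n+1}-f_*\le\max\{E_n-f_*,\varepsilon_n/2\}.$$
Therefore $E_n\to f_*$, and $Gw_n\to b$ by (2.7). As $w_n\in S$ for $n\ge2$, all weak sequential cluster points lie in $\Gamma$. Lemma 2.1(iii) applies.

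(ii) By (2.9), $\limsup E_n\le f(z)$ for every $z\in S$. So $E_n\to f_*$ and $Gw_n\to b$. A bounded subsequence would have a weak cluster point in $\Gamma$, which is impossible.

(iii) For $n\ge2$ we have $w_n\in S$. Hence $\|w_{n+1}-w_n\|\le\|r_n\|\le\rho_n\|g_n\|$ and
$$\|A\hat x_n-By_n\|\le(1+\rho_n\|A\|^2)\|Gw_n\|.$$
Thus $\|w_{n+1}-w_n\|\le M\rho_n\|Gw_n\|$ for a constant $M$. The run is bounded by (2.5), so it converges in norm. Moreover, for $n\geq2$ we have $Gw_n\ne0$ and
$$\|Gw_{n+1}\|\ge(1-M\|G\|\rho_n)\|Gw_n\|.$$
Since $\sum\rho_n<\infty$, it follows that $\lim\|Gw_n\|>0$. □

### 2.3 Last-iterate rates

Monotonicity of $E_n$ alone gives $\|w_n-q_n\|=O(t_n^{-1/2})$ when $\Gamma\neq\emptyset$. The next lemma doubles this exponent. Its proof restarts the flow at times that approach $t_N$ geometrically and shows that the losses are summable.

**Lemma 2.5** *There is an absolute constant $K_0$ such that, if $\lambda_n\le(1-\delta)\tau$ for all $n$, then*
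$$\|w_N-q_N\|^2\le K_0\tau^2\,\frac{E_k-f_*}{t_N-t_k}\qquad\text{for all }k<N.$$

*Proof* Put $\Delta_n(h)=E_n-f(T(h)q_n)$. We say that $\mathcal P(n,\gamma,\beta)$ holds, where $\gamma,\beta\ge0$, if
$$\Delta_n(h)\le\gamma^2(h+\beta)\qquad\text{for all }h\ge0.$$

*Step 1.* We show that, if $s=t_n-t_i\ge16\tau$, then
$$\mathcal P(i,\gamma,\beta)\ \Longrightarrow\ \mathcal P\big(n,\eta,4\sqrt{\tau s}\big),\qquad\text{where }\eta=\gamma\sqrt{1+2\beta/s}. \tag{2.11}$$
Let $m$ be the largest index with $\ell:=t_n-t_m\ge\sqrt{\tau s}$. Since $\lambda_m\le\tau$, we have $\ell\le2\sqrt{\tau s}\le s/2$. Put $s'=t_m-t_i\in[s/2,s]$ and $a=T(s')q_i$. Then
$$f(q_i)-f(a)\le\Delta_i(s')\le\eta^2s'.$$
By (2.3), $\sigma(a)\le\eta$. By (2.8), $\|w_m-a\|^2\le2\tau\eta^2s\le2\eta^2\ell^2$. So (2.9) with $z=a$ gives
$$E_n-f(a)\le\eta^2\ell-\frac{\|w_n-a\|^2}{2\ell}. \tag{2.12}$$

Choose $\xi\in\partial F(a)$ with $\|\xi\|\le\eta$. Then $a=J(a+\tau\xi)$, so $\|q_n-a\|\le\|w_n-a\|+\tau\eta$. By (2.3) and the nonexpansiveness of $T(h)$,
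$$\|T(h)q_n-a\|\le\|w_n-a\|+(\tau+h)\eta.$$
The subgradient inequality at $a$ now gives
$$f(a)-f(T(h)q_n)\le\eta\|w_n-a\|+\eta^2(\tau+h).$$
Add (2.12) and use $\eta X-X^2/(2\ell)\le\eta^2\ell/2$. We obtain
$$\Delta_n(h)\le\eta^2\big(h+\tfrac32\ell+\tau\big)\le\eta^2\big(h+4\sqrt{\tau s}\big),$$
which proves (2.11).

*Step 2.* Put $L=t_N-t_k$. If $L<16\tau$, the lemma follows from $\|w_N-q_N\|^2\le2\tau(E_k-f_*)$.

Otherwise, let $n_0=N$. As long as $t_{n_{j-1}}-t_k\ge4^{j+1}\tau$, let $n_j$ be the largest index with
$$s_j:=t_{n_{j-1}}-t_{n_j}\ge4^{j+1}\tau.$$
Then $n_j\ge k$ and $s_j\le2\cdot4^{j+1}\tau$. If $n_I$ is the last index so obtained, then $I\ge1$ and
$$L\le4^{I+2}\tau+\sum_{j=1}^Is_j\le7s_I.$$
Since $\Delta_{n_I}(h)\le E_k-f_*$, the property $\mathcal P(n_I,\gamma,s_I)$ holds with $\gamma^2=7(E_k-f_*)/L$.

Apply (2.11) from $n_j$ to $n_{j-1}$ for $j=I,\dots,1$. The first application multiplies $\gamma^2$ by $3$. For $j<I$, the factor is
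$$1+\frac{8\sqrt{\tau s_{j+1}}}{s_j}\le1+12\cdot2^{-j},$$
and the product of these factors is at most $\mathrm e^{12}$. The final value of $\beta$ is $4\sqrt{\tau s_1}\le23\tau$. Hence
$$\frac{\|w_N-q_N\|^2}{2\tau}=\Delta_N(0)\le3\mathrm e^{12}\cdot23\tau\cdot\frac{7(E_k-f_*)}{L}.\qquad\square$$

**Lemma 2.6** *If $z\in\Omega$, $a\in S$, and $t>0$, then $\|GT(t)a\|^2\le\|a-z\|^2/(2\mathrm et)$.*

*Proof* Put $\zeta(s)=T(s)a$ and $\chi(s)=\|G\zeta(s)\|$. We may assume $\chi(t)>0$, so that $\chi>0$ on $[0,t]$.

Let $\Phi=\|G\cdot\|+\iota_S$. If $w\in S$ and $Gw\ne0$, then $\partial\Phi(w)=\partial F(w)/\|Gw\|$. Thus, in the time variable $\int_0^s\chi$, the curve $\zeta$ is a trajectory of the flow of $\Phi$. By Lemma 2.2 for $\Phi$, the ratio $\sigma(\zeta(s))/\chi(s)$ is nonincreasing on $[0,t]$. Let $\kappa$ be its value at $t$. Then $(\chi^2)'=-2\sigma(\zeta)^2\le-2\kappa^2\chi^2$ a.e. on $[0,t]$, so
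$$\chi(s)^2\ge\chi(t)^2\mathrm e^{2\kappa^2(t-s)}.$$

For $\xi\in\partial F(w)$ we have $\langle\xi,w-z\rangle\ge\|Gw\|^2$. Hence $(\|\zeta-z\|^2)'\le-2\chi^2$ a.e. and $\kappa\|\zeta(t)-z\|\ge\chi(t)$. In particular, $\kappa>0$. Therefore
$$\|a-z\|^2\ge\frac{\chi(t)^2}{\kappa^2}+2\int_0^t\chi^2\ge\frac{\chi(t)^2\mathrm e^{2\kappa^2t}}{\kappa^2}\ge2\mathrm et\,\chi(t)^2.\qquad\square$$

**Theorem 2.2** *Suppose that $\Gamma\ne\emptyset$, and let $\{w_n\}$ be a run with $\rho_n\le\bar\rho$ and $\sum\rho_n=\infty$. Let $\tau$ be given by (2.10), and let $R=\operatorname{dist}(w_1,\Gamma)$. There is an absolute constant $K$ such that the following hold for $n\ge2$.*

(i) *The residual satisfies*
$$\|Ax_n-By_n-b\|^2\le\frac{(1+\tau\|G\|^2)R^2}{t_n},$$
$$\|Ax_n-By_n-b\|^2\le\|Ax_n-By_n\|^2-\|b\|^2=o(1/t_n).$$

(ii) *The stopping quantity satisfies*
$$\|w_n-p_n\|\le\frac{3K\tau R}{(1-\sqrt\delta)\,t_n}\qquad\text{and}\qquad\|w_n-p_n\|=o(1/t_n).$$

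(iii) *If $\Omega\ne\emptyset$ and $t_n\ge512\tau$, then*
$$\|Ax_n-By_n\|\le\Big(1+7\Big(\frac{\tau}{t_n}\Big)^{1/3}\Big)\frac{R}{\sqrt{2\mathrm et_n}}+\frac{K\tau\|G\|R}{t_n}.$$

*Proof* Let $z=P_\Gamma w_1$. By (2.9) with $m=1$,
$$t_n(E_n-f_*)\le R^2/2. \tag{2.13}$$
The sequence $\|w_n-z\|^2$ decreases to a limit $d$. For each fixed $m$, (2.9) gives
$$\limsup_{n\to\infty}2t_n(E_n-f_*)\le\|w_m-z\|^2-d.$$
Letting $m\to\infty$, we find $t_n(E_n-f_*)\to0$.

If $t_n<4\tau$, then $\|w_n-q_n\|^2\le2\tau(E_n-f_*)\le4\tau^2R^2/t_n^2$. If $t_n\ge4\tau$, let $k$ be the largest index with $t_k\le t_n/2$. Then $t_k\ge t_n/4$, and Lemma 2.5 gives
$$\|w_n-q_n\|^2\le8K_0\tau^2\,\frac{t_k(E_k-f_*)}{t_n^2}.$$
Thus, for an absolute constant $K$,
$$\|w_n-q_n\|\le K\tau R/t_n,\qquad\|w_n-q_n\|=o(1/t_n). \tag{2.14}$$

(i) The first bound follows from (2.7) and (2.13). The second line follows from (2.1), (2.14), the boundedness of $Gq_n$, and
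$$f(w_n)-f_*\le E_n-f_*+\|Gq_n\|\|G\|\|w_n-q_n\|+\tfrac12\|G\|^2\|w_n-q_n\|^2.$$

(ii) Put $\xi=(w_n-q_n)/\tau\in\partial F(q_n)$. Since $p_n-q_n=\tau\xi-r_n$, monotonicity of $\partial F$ gives $\langle D_n-\rho_n\xi,\tau\xi-r_n\rangle\ge0$. Using $\|D_n\|\le2\|r_n\|$ and $\rho_n\le\tau$, we get
$$(1-\sqrt\delta)\|r_n\|^2\le\langle D_n,r_n\rangle\le\tau\langle D_n,\xi\rangle+\rho_n\langle\xi,r_n\rangle\le3\|w_n-q_n\|\|r_n\|.$$
Now apply (2.14).

(iii) Put $t=t_n$, $\varepsilon=(\tau/t)^{1/3}\le\frac18$, and $h=\varepsilon t\ge\tau$. Choose $k<m<n$ with $t_k\in[h,2h]$ and $t_n-t_m\in[h,2h]$, and let $a=T(t_m-t_k)q_k$. Since $Jz=z$, we have $\|q_k-z\|\le\|w_k-z\|\le R$. By Lemma 2.6,
$$2f(a)\le\frac{R^2}{2\mathrm e(t-4h)}\le(1+8\varepsilon)\frac{R^2}{2\mathrm et}.$$
By (2.8) and (2.13), $\|w_m-a\|^2\le2\tau E_k\le\tau R^2/h$. Hence (2.9), applied at the point $a$, gives
$$2E_n\le2f(a)+\frac{\tau R^2}{h^2}=2f(a)+\frac{\varepsilon R^2}{t}\le(1+14\varepsilon)\frac{R^2}{2\mathrm et}.$$
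Combine this with $\|Gw_n\|\le\sqrt{2E_n}+\|G\|\|w_n-q_n\|$ and (2.14). □

**Remark 2.2** By Lemma 2.3, $t_n\ge\frac12\sum_{k<n}\rho_k$. The hypotheses of Theorems 2.1 and 2.2 of [1] keep $\rho_n$ between two positive constants. Under those hypotheses, therefore,
$$\|Ax_n-By_n\|=o(n^{-1/2}),\qquad\|x_n-u_n\|+\|y_n-v_n\|=o(1/n).$$

**Remark 2.3** The proof of Theorem 2.2(ii) does not use the quadratic form of $f$. It remains valid for any differentiable convex $f:H\to\mathbb R$ that attains its minimum on $S$, with $p_n=P_S(w_n-\rho_n\nabla f(w_n))$, $g_n=\nabla f(w_n)$, and $\nabla f(p_n)$ in place of $G^*Gp_n$.

### 2.4 Strong convergence

An operator is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. Equivalently, it is bounded below on some closed subspace of finite codimension.

Our counterexample uses only $Gw_n\to0$ and the following property of a sequence $\{w_n\}\subset S$, where $c>0$:
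$$\|w_{n+1}-z\|\le\|w_n-z\|\quad\text{whenever }z\in S\text{ and }\|Gz\|\le c\|Gw_n\|. \tag{2.15}$$

**Proposition 2.1** *Let $A\ne0$, and let $Y\subset H_2$ be a closed subspace on which $B$ is bounded below; $Y=\{0\}$ is allowed. Suppose that the restriction of $G$ to $H_1\times Y$ is not upper semi-Fredholm. Then there are a closed convex set $C\ni0$ and a closed subspace $Q\subset Y$ with the following property.*

*For every $c>0$ there is $a\in C\times Q$ such that no sequence $\{w_n\}\subset C\times Q$ satisfying $\|w_1-a\|\le\frac13$, $Gw_n\to0$, and (2.15) has a norm-convergent subsequence.*

*Proof* Let $M>0$ satisfy $\|y\|\le M\|By\|$ on $Y$. Choose a unit vector $\nu\in H_3$ with $A^*\nu\ne0$, and put
$$\psi(x)=\langle Ax,\nu\rangle,\qquad x^\circ=\frac{A^*\nu}{\|A^*\nu\|^2},\qquad Q=\{y\in Y:\langle By,\nu\rangle=0\},\qquad W=\ker\psi\times Q.$$
Then $\psi(x^\circ)=1$ and $(x^\circ,0)\perp W$. For $w=(x,y)\in H_1\times Q$,
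$$|\psi(x)|=|\langle Gw,\nu\rangle|\le\|Gw\|,\qquad\langle w,(x^\circ,0)\rangle=\|x^\circ\|^2\psi(x). \tag{2.16}$$

*Step 1: a curve on which $G$ is small.* Put $\eta_k=1/(k!)^2$ for $k\ge0$, and $\theta_k=\sum_{1\le i<k}1/i$ for $k\ge1$. Since $W$ has finite codimension in $H_1\times Y$, the operator $G$ is not bounded below on any closed subspace of finite codimension in $W$. We can therefore choose, inductively, orthonormal vectors $e_0,e_1,\ldots\in W$ such that
$$\|Ge_j\|\le\eta_k/2\quad\text{for the finitely many }k\text{ with }\theta_k\le(j+1)\pi/2.$$
For $\theta\in I_j=[j\pi/2,(j+1)\pi/2]$, let
$$\omega(\theta)=\cos(\theta-j\pi/2)\,e_j+\sin(\theta-j\pi/2)\,e_{j+1}.$$
Put $\omega_k=\omega(\theta_k)$ and $d_k=\omega_k-\omega_{k+1}$. Then
$$\|\omega_k\|=1,\qquad\omega_k\rightharpoonup0,\qquad\|G\omega_k\|\le\eta_k,\qquad\|d_k\|\le1/k.$$

For fixed $\theta'\in I_j$, the function $\theta\mapsto\langle\omega(\theta'),\omega(\theta)\rangle$ is nondecreasing on $[0,\theta']$. Indeed, it vanishes to the left of $I_{j-1}$, equals $\cos(\theta'-j\pi/2)\sin(\theta-(j-1)\pi/2)$ on $I_{j-1}$, and equals $\cos(\theta'-\theta)$ on $[j\pi/2,\theta']$. Hence $\langle\omega_i,d_k\rangle\le0$ for $i>k$. Also $\langle\omega_k,d_k\rangle=\frac12\|d_k\|^2$. Thus
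$$\langle\omega_i,d_k\rangle\le k^{-2}\quad(i\ge k),\qquad\langle\omega_i,d_k\rangle\le1\le\eta_i/\eta_{k-1}\quad(i<k). \tag{2.17}$$

*Step 2: the set $C$.* Write $d_k=(d_k',d_k'')$. The functional $By\mapsto\langle y,d_k''\rangle$ on $B(Q)$ has norm at most $M$. So there is $c_k\in H_3$ with $\|c_k\|\le M$ and $\langle y,d_k''\rangle=\langle By,c_k\rangle$ for $y\in Q$. Put $\psi_k(x)=\langle x,d_k'\rangle+\langle Ax,c_k\rangle$. Then
$$\psi_k(x)=\langle w,d_k\rangle+\langle Gw,c_k\rangle,\qquad w=(x,y)\in H_1\times Q. \tag{2.18}$$
Let $M_1=1+\|Ax^\circ\|$, and define
$$C=\big\{x\in H_1:\ \psi_k(x)\le k^{-2}+(MM_1+1/\eta_{k-1})\psi(x)\ \text{ for all }k\ge1\big\}.$$
This set is closed and convex, and it contains $0$.

Put $a_i=\omega_i+\eta_i(x^\circ,0)$, and let $a_i'$ be its first component. Then $\|Ga_i\|\le M_1\eta_i$ and $\psi(a_i')=\eta_i$. By (2.18), $\psi_k(a_i')\le\langle\omega_i,d_k\rangle+MM_1\eta_i$. Hence (2.17) shows that $a_i\in S=C\times Q$. Since $a_k\rightharpoonup0$ and $\|a_k\|\to1$,
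$$\lim_{k\to\infty}\|w-a_k\|\ge1\qquad\text{for every }w\in H. \tag{2.19}$$

For $w\in S$, the definition of $C$, (2.16) and (2.18) give
$$\langle w,d_k\rangle\le k^{-2}+(MM_1+M+1/\eta_{k-1})\|Gw\|.$$
As $\|a_{k+1}\|\le\|a_k\|$ and $\eta_{k-1}\le1$, it follows that
$$\|w-a_{k+1}\|^2-\|w-a_k\|^2\le2\langle w,d_k\rangle+2\|x^\circ\|^2\|Gw\|\le\frac2{k^2}+\frac{M_2\|Gw\|}{\eta_{k-1}},$$
where $M_2=2(MM_1+M+1+\|x^\circ\|^2)$. Given $c>0$, put $M_3=2+M_1M_2/c$. Since $\eta_k/\eta_{k-1}=k^{-2}$,
$$w\in S,\ \ c\|Gw\|<M_1\eta_k\quad\Longrightarrow\quad\|w-a_{k+1}\|^2\le\|w-a_k\|^2+M_3k^{-2}. \tag{2.20}$$

*Step 3: the sequence follows the curve.* Choose $k_0$ with $M_3\sum_{k\ge k_0}k^{-2}\le\frac18$, and put $a=a_{k_0}$. For $k\geq k_0$, let
$$\beta_k=\tfrac18+M_3\sum_{k_0\le i<k}i^{-2}\le\tfrac14.$$
Let $\{w_n\}$ be as in the statement. Suppose that $\|w_n-a_{k_{n-1}}\|^2\le\beta_{k_{n-1}}$ for some $k_{n-1}\ge k_0$; this holds for $n=1$.

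If $Gw_n=0$, then (2.20) gives $\|w_n-a_k\|\le\frac12$ for all $k\ge k_{n-1}$, contrary to (2.19). So there is a least $k_n\ge k_{n-1}$ with $M_1\eta_{k_n}\le c\|Gw_n\|$. By (2.15) with $z=a_{k_n}$, and by (2.20) for $k_{n-1}\le k<k_n$,
$$\|w_{n+1}-a_{k_n}\|^2\le\|w_n-a_{k_n}\|^2\le\beta_{k_n}.$$
By induction, $\|w_n-a_{k_n}\|\le\frac12$ for all $n$. Since $Gw_n\to0$, we have $k_n\to\infty$. The limit of a norm-convergent subsequence of $\{w_n\}$ would therefore contradict (2.19). □

**Theorem 2.3** *Let $A\ne0$ and $B\ne0$.*

(i) *If $G$ has closed range and finite-dimensional kernel, then, for all $C,Q$ with $\Gamma\ne\emptyset$, every run with $\sum\rho_n=\infty$ converges in norm to a point of $\Gamma$.*

(ii) *Otherwise, there are $C$ and $Q$ with $(0,0)\in\Omega$, one of them a closed subspace, with the following property. For all $\delta\in(0,1)$ and $\bar\rho>0$ there is $a\in S$ such that no run with*
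$$w_1\in S,\qquad\|w_1-a\|\le\tfrac13,\qquad\rho_n\le\bar\rho,\qquad\sum\rho_n=\infty$$
*has a norm-convergent subsequence.*

*Proof* (i) By Theorem 2.1, $w_n\rightharpoonup\bar w\in\Gamma$ and $G(w_n-\bar w)\to0$. The component of $w_n-\bar w$ in $\ker G$ tends to zero because $\ker G$ is finite-dimensional. The orthogonal component tends to zero because $G$ is bounded below on $(\ker G)^\perp$.

(ii) If $B$ is upper semi-Fredholm, take $Y=(\ker B)^\perp$. Then $H_1\times Y$ has finite codimension in $H$, so Proposition 2.1 applies. If $B$ is not upper semi-Fredholm, apply Proposition 2.1 with the roles of $A$ and $B$ interchanged and $Y=\{0\}$. This interchange does not affect $\|Gw\|$ or (2.15).

In both cases $Gw_n\to0$ by Theorem 2.1. By (2.5) and $\lambda_n\le(1-\delta)\tau$, for $z\in S$,
$$\begin{aligned}\|w_n-z\|^2-\|w_{n+1}-z\|^2&\ge\lambda_n\big(\|r_n\|^2/\tau+\|Gp_n\|^2-\|Gz\|^2\big)\\&\ge\lambda_n\Big(\frac{\|Gw_n\|^2}{1+\tau\|G\|^2}-\|Gz\|^2\Big).\end{aligned}$$
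Hence (2.15) holds with $c=(1+\tau\|G\|^2)^{-1/2}$, and Proposition 2.1 completes the proof. □

**Remark 2.4** The same sets $C,Q$ are a counterexample for (PLA) with $0<\varepsilon\le\rho_n\le(2-\varepsilon)/\|G\|^2$. Indeed, for $z\in S$ that iteration satisfies
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\rho_n\|Gw_n\|\big(\varepsilon\|Gw_n\|-2\|Gz\|\big).$$
This gives (2.15) with $c=\varepsilon/2$. Taking $z=0$ gives $Gw_n\to0$.

## 3 Applications of the split equality problem

In this section $A:H_1\to H_2$ is nonzero, $H_3=H_2$, and $B=I$. We consider runs of Algorithm 2.2 with bounded step sizes and $\sum\rho_n=\infty$.

### 3.1 The split feasibility problem

The split feasibility problem of Censor and Elfving [21] is

$$\text{(SFP)}\quad\text{Find }\bar x\in C\text{ with }A\bar x\in Q.$$

Here Algorithm 2.2 becomes Algorithm 3.1 of [1].

**Theorem 3.1** *If (SFP) has a solution, then $x_n$ converges weakly to a solution and $\operatorname{dist}(Ax_n,Q)=o(t_n^{-1/2})$. The sequence $\{x_n\}$ converges in norm for all consistent $C,Q$ and all such runs if and only if $\dim H_1<\infty$.*

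*Proof* The first assertion follows from Theorems 2.1 and 2.2. The operator $G$ is surjective, and its kernel is the graph of $A$. Since $Ax_n-y_n\to0$, the sequence $\{x_n\}$ converges in norm exactly when $\{w_n\}$ does. Apply Theorem 2.3. □

### 3.2 Linear inverse problem

Given $d\in H_2$, consider

$$\text{(IV)}\quad\text{Find }\bar x\in C\text{ with }A\bar x=d.$$

With $Q=\{d\}$ and $y_1=d$, Algorithm 2.2 becomes Algorithm 3.2 of [1].

**Theorem 3.2** *If (IV) has a solution, then $x_n$ converges weakly to a solution and $\|Ax_n-d\|=o(t_n^{-1/2})$. The sequence $\{x_n\}$ converges in norm for all consistent $C,d$ and all such runs if and only if $A$ has closed range and finite-dimensional kernel.*

*Proof* The first assertion follows from Theorems 2.1 and 2.2. Sufficiency follows from the proof of Theorem 2.3(i), with $A$ in place of $G$. For necessity, take $d=0$, apply Proposition 2.1 with $Y=\{0\}$, and verify (2.15) as in Theorem 2.3(ii). □

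In particular, for every compact injective $A$ on an infinite-dimensional space, some problem (IV) has a unique solution that the algorithm approaches only weakly from a suitable starting point.

## 4 Examples

In both examples, $C$ and $Q$ are the whole spaces, $\rho_n=\rho$ is constant, and $y_n=0$ for all $n$. The two algorithms then coincide.

**Example 4.1** Let $H_1=H_2=\mathbb R$, $H_3=\mathbb R^2$, $Ax=(sx,0)$, $By=(0,y)$, and $w_1=(R,0)$. Suppose that $0<s\le1$ and $\rho s^2\le\sqrt\delta$. Then $\|G\|=1$, (2.4) holds, and
$$\alpha_k=(1-\rho s^2)^{-1},\qquad x_{k+1}=(1-\rho s^2)x_k.$$
Taking $s^2=1/(2\rho n)$ and letting $n\to\infty$, we get
$$t_{n+1}\sim\rho n,\qquad\|Gw_{n+1}\|\sim\frac R{\sqrt{2\mathrm e\rho n}},\qquad\|w_{n+1}-p_{n+1}\|\sim\frac R{2\sqrt{\mathrm e}\,n}.$$
So the order in Theorem 2.2(ii) and the leading constant in Theorem 2.2(iii) are optimal for both algorithms.

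For Algorithm 2.1 on any problem with $\|G\|\le1$ and a constant step $\rho\le\sqrt\delta$, we have $D_k=(I-\rho G^*G)r_k$. Hence $\alpha_k\ge1$ and $t_{n+1}\ge\rho n$. Its worst-case residual over all consistent problems with $\|G\|\le1$ and $\operatorname{dist}(w_1,\Omega)\le R$ is therefore $(1+o(1))R/\sqrt{2\mathrm e\rho n}$.

**Example 4.2** Let $0<\varepsilon_n\to0$, and put $\kappa=(1-\sqrt\delta)^{-1}$. Choose increasing integers $n_j\ge1/\sqrt\delta$ with $\varepsilon_{n_j}\le j^{-2}$, and put $s_j^2=1/(2\kappa\rho n_j)$. Let $H_1=\ell^2$, $H_2=\mathbb R$, $H_3=\ell^2\times\mathbb R$, and
$$Ax=\big((s_jx^{(j)})_j,0\big),\qquad By=(0,y),\qquad x_1=(1/j)_j,\qquad y_1=0.$$
Condition (2.4) holds because $\rho s_j^2\le\sqrt\delta$. Each step multiplies the $j$th coordinate by
$$1-\alpha_n\rho s_j^2(1-\rho s_j^2)\in[1-1/(2n_j),1].$$
Hence $x_{n_j}^{(j)}\ge1/(2j)$, so $\|Gw_{n_j}\|\ge s_j/(2j)$ and $\|w_{n_j}-p_{n_j}\|\ge\rho s_j^2/(2j)$. Consequently,
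$$\limsup_{n\to\infty}\frac{\sqrt n\,\|Ax_n-By_n\|}{\varepsilon_n}=\limsup_{n\to\infty}\frac{n\|w_n-p_n\|}{\varepsilon_n}=\infty.$$
Thus the rates $o(n^{-1/2})$ and $o(1/n)$ cannot be improved by any prescribed factor $\varepsilon_n\to0$, even with constants that depend on the problem.

## References

1. Chuang, C-S, Du, W-S: Hybrid simultaneous algorithms for the split equality problem with applications. J. Inequal. Appl. **2016**, 198 (2016)
2. Moudafi, A: Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809-818 (2014)
3. Byrne, C, Moudafi, A: Extensions of the CQ algorithms for the split feasibility and split equality problems. Working paper UAG (2013)
4. He, BS: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69-76 (1997)
5. Solodov, MV, Svaiter, BF: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59-70 (1999)
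6. Dong, QL, Jiang, D: Simultaneous and semi-alternating projection algorithms for solving split equality problems. J. Inequal. Appl. **2018**, 4 (2018)
7. Cai, X, Gu, G, He, B: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl. **57**, 339-363 (2014)
8. Monteiro, RDC, Svaiter, BF: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755-2787 (2010)
9. Shi, LY, Chen, R, Wu, Y: Strong convergence of iterative algorithms for the split equality problem. J. Inequal. Appl. **2014**, 478 (2014)
10. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
11. Xu, HK: Averaged mappings and the gradient-projection algorithm. J. Optim. Theory Appl. **150**, 360-378 (2011)
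12. Bauschke, HH, Tung, TT: FISTA converges only weakly. arXiv:2612.10287 (2026)
13. Beck, A, Teboulle, M: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183-202 (2009)
14. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
15. Nochetto, RH, Savaré, G, Verdi, C: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Commun. Pure Appl. Math. **53**, 525-589 (2000)
16. Contreras, A, Peypouquet, J: Forward-backward approximation of evolution equations in finite and infinite horizon. arXiv:1912.06225 (2019)
17. Davis, D, Drusvyatskiy, D: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207-239 (2019)
18. Condat, L, Richtárik, P: Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428 (2026)
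19. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
20. Brezis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
21. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
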